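# Superposition of Plane Waves with Arbitrary Wavevectors: The Least and the Most Complex Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an isotropic harmonic well in $\mathbb R^N$ perturbed by $M$ plane waves with independent Gaussian coefficients, and ask which wavevectors give the fewest and the most stationary points on average. For a given covariance of the random force we prove upper and lower bounds, at finite $N$ and $M$, on the mean generating function of Morse indices. These cover both the total count and the number of minima. The upper bound is attained by $N$ orthogonal waves. The lower bound is attained to exponential order by random wavevectors, when $M/N\to\alpha>1$ and the covariance is bounded, with a limiting spectrum that avoids zero. The Gaussian Marchenko–Pastur Ensemble is therefore extremal. For any smooth stationary Gaussian field whose Hessian has mean square $\mathbb I$, we prove that the limiting annealed complexities of the isotropic model are lower bounds in every dimension, and that a separable field is an exact maximiser. Consequently, for every smooth stationary Gaussian field with non-degenerate gradient, the mean density of minima is between $0.279^N$ and $0.658^N$ times that of all stationary points.

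## I. INTRODUCTION

The ruggedness of a random function of many variables is often measured by its annealed complexity, the exponential growth rate of the mean number of stationary points. A standard example is

$$\mathcal V(\mathbf x)=\tfrac12\,\mathbf x\cdot A\mathbf x+V(\mathbf x),\qquad \mathbf x\in\mathbb R^N,\quad A>0, \tag{1}$$

with $V$ a centred stationary Gaussian field. For isotropic $V$ and $A=\mu\mathbb I$, the complexity was found in [2] for all stationary points and in [3] for minima; see [4, 5] for other indices. Anisotropic wells and elastic manifolds with many components are treated in [6, 7]. These formulas are asymptotic, and they rely on Hessians built from large GOE matrices.

Lacroix-A-Chez-Toine, Belga Fedeli and Fyodorov [1] proposed instead the potential

$$V(\mathbf x)=\sum_{a=1}^M\left[u_1^{(a)}\cos(\mathbf k_a\cdot\mathbf x)+u_2^{(a)}\sin(\mathbf k_a\cdot\mathbf x)\right], \tag{2}$$

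with independent standard normal coefficients. Its Hessian at a point is $W=KTK^T$, where $K$ has columns $\mathbf k_a$ and $T$ is diagonal with independent standard normal entries. They took $K$ Gaussian and called the law of $W$ the Gaussian Marchenko–Pastur Ensemble (GMPE). Under a self-averaging hypothesis they computed the total complexity and found it positive for every $\mu$.

The field (2) remains stationary when the wavevectors are frozen, so one is free to choose them. This suggests the question studied here: *can a good choice of wavevectors make the landscape simpler than a random choice does, and which choice makes it most complex?* Some constraint is needed to exclude, say, parallel wavevectors. We fix $M$ and the covariance $C=KK^T$ of the force $-\nabla V$.

Let $\mathcal N_j$ be the number of stationary points of (1) of index $j$, and let $\langle\cdots\rangle$ be the average over $V$ at fixed $K$. We study the mean Morse polynomial

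$$\mathcal M(q)=\sum_{j=0}^Nq^j\langle\mathcal N_j\rangle,\qquad q\ge0. \tag{3}$$

Thus $\mathcal M(1)$ counts all stationary points and $\mathcal M(0)$ counts minima. With $W=\nabla^2V(0)$, the Kac–Rice formula reads

$$\mathcal M(q)=\frac{\langle\Phi(A+W)\rangle}{\det A},\qquad \Phi(X)=|\det X|\,q^{\operatorname{ind}X}. \tag{4}$$

For $A=\mu\mathbb I$ we show that orthogonal waves maximise $\mathcal M(q)$. Random wavevectors minimise it to exponential order, when $M/N\to\alpha>1$ and $C$ is bounded, with a limiting spectrum away from zero. Letting $M$ be arbitrary then leads to sharp bounds for all smooth stationary Gaussian fields with non-degenerate gradient.

The closest earlier results concern random $K$. A heuristic formula for the complexity of minima appears in [8]. For related empirical risks with Gaussian data, [9, 10] compute the total annealed complexity, and [10, 11] bound that of minima from above. Our bounds hold for each $K$ at finite $N$, and for the GMPE they determine the complexity of minima exactly.

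The answer resembles the one for perfect matchings in regular bipartite graphs, where unions of complete bipartite graphs have the most [12] and random graphs asymptotically the fewest [13]. Our lower bound borrows Gurvits's device of treating one variable at a time [14, 15]. It uses an extension to complex matrices of the convexity of $\Phi$ along rank-one lines, which in the real case goes back to Šverák [16]. The resulting self-consistency condition is a reweighted form of the coherent potential approximation [17].

Section II states the results. Sections III and IV prove the lower and upper bounds, Section V treats random wavevectors, and Section VI concludes. Three supporting arguments are given in the appendices.

## II. MAIN RESULTS

Let $\mathbb H$ be the open upper half-plane, $t$ a standard normal variable, and $\sigma_X$ the empirical spectral measure of a matrix $X$. For $q=e^{-\pi\lambda}>0$ set

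$$\phi(z)=|z|\,e^{-\lambda\arg z}\quad(z\in\overline{\mathbb H},\ 0\le\arg z\le\pi),\qquad \zeta=1+i\lambda,\qquad \omega=\frac{\lambda+i}{|\zeta|}. \tag{5}$$

On the real axis $\phi(x)=x_++qx_-$. We use this last formula for $q=0$ as well.

### A. Results for a given number of waves

Take $A=\mu\mathbb I$ with $\mu>0$, and write $\mathcal M_K$ for the polynomial (3) of the potential (2). For $q>0$ define

$$c(w)=\inf_{z\in\mathbb H}\frac{\langle\phi(t+z)\rangle}{\phi(w+z)}, \tag{6}$$

$$\Xi(q;\alpha,\sigma)=\sup_{w\in\overline{\mathbb H}}\left\{\alpha\ln c(w)+\int\ln\phi\Big(1+\frac{ws}{\mu}\Big)\,\sigma(ds)\right\}, \tag{7}$$

and put $\Xi(0;\alpha,\sigma)=\inf_{q>0}\Xi(q;\alpha,\sigma)$.

**Theorem 1.** *Let $q\ge0$.*

*(a) For every $N\times M$ matrix $K$ such that $C=KK^T$ has positive eigenvalues $s_1,\dots,s_N$,*

$$e^{N\Xi(q;M/N,\sigma_C)}\le\mathcal M_K(q)\le\prod_{j=1}^N\Big\langle\phi\Big(1+\frac{s_jt}{\mu}\Big)\Big\rangle. \tag{8}$$

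*Equality holds on the right if $N$ wavevectors are mutually orthogonal and the others vanish.*

*(b) Let $M/N\to\alpha\in(1,\infty)$. Let $C_N>0$ have uniformly bounded norms, with $\sigma_{C_N}\to\sigma$ weakly and $\operatorname{supp}\sigma\subset(0,\infty)$. Let $K_0K_0^T=C_N$, and let $O$ be Haar distributed on $O(M)$. Then*

$$\lim_{N\to\infty}\frac1N\ln\min_{KK^T=C_N}\mathcal M_K(q)=\lim_{N\to\infty}\frac1N\ln\big\langle\mathcal M_{K_0O}(q)\big\rangle_O=\Xi(q;\alpha,\sigma). \tag{9}$$

*(c) Let $K$ have independent centred normal entries of variance $1/N$, with $M/N\to\alpha\in(1,\infty)$. Then $N^{-1}\ln\langle\mathcal M_K(q)\rangle_K\to\Xi(q;\alpha,\sigma_{\rm MP})$, where $\sigma_{\rm MP}$ is the Marchenko–Pastur limit of $\sigma_{KK^T}$.*

For $q=1$ and $\sigma=\sigma_{\rm MP}$, the stationarity conditions of (6)–(7) reduce, with $m=1/z$, to

$$\frac1m=\mu+\frac{\alpha}{\langle|1+mt|\rangle}\Big\langle\frac{t\,|1+mt|}{1+mt}\Big\rangle .$$

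After $t\to-t$ this is the self-consistency equation of [1].

The absence of a trivialisation transition, observed in [1], cannot be cured by any choice of wavevectors allowed in (b). To see this, let $p=\mathbb P(t\le-D)$, and let $w\ge Dp$ be the mean of $t$ conditioned on $t>-D$. Since $\phi$ is convex (Section III), Jensen's inequality gives $c(w)\ge1-p$ for every $q>0$. Hence

$$\Xi(0;\alpha,\sigma)\ge\alpha\ln(1-p)+\int\ln(1+Dps/\mu)\,\sigma(ds),$$

which is positive for large $D$, whatever the value of $\mu$.

### B. Results for general stationary Gaussian fields

For a probability measure $\sigma$ with compact support in $(0,\infty)$, define

$$\Sigma(q;\sigma)=\sup_{y\ge0}\left\{\int\ln\phi\Big(1+\frac{y\omega}{s}\Big)\sigma(ds)-\frac{y^2}2\right\},\qquad q>0, \tag{10}$$

$$\Sigma(0;\sigma)=\sup_{y\ge0}\left\{\int\Big[\ln\Big(1+\frac ys\Big)-\frac y{s+y}\Big]\sigma(ds)-\frac{y^2}2\right\}. \tag{11}$$

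**Theorem 2.** *Let $V$ be a centred stationary Gaussian field on $\mathbb R^N$ with $C^2$ paths and $\langle W^2\rangle=\mathbb I$. Let $A>0$ have eigenvalues $s_1,\dots,s_N$. For every $q\ge0$,*

$$e^{N\Sigma(q;\sigma_A)}\le\mathcal M(q)\le\prod_{j=1}^N\Big\langle\phi\Big(1+\frac t{s_j}\Big)\Big\rangle. \tag{12}$$

*Equality holds on the right for $N$ plane waves whose wavevectors are orthonormal eigenvectors of $A$. If the fields are isotropic, the spectra of $A_N$ stay in a compact subset of $(0,\infty)$, and $\sigma_{A_N}\to\sigma$, then $N^{-1}\ln\mathcal M(q)\to\Sigma(q;\sigma)$.*

When $\nabla V(0)$ is non-degenerate, the normalisation $\langle W^2\rangle=\mathbb I$ can always be reached by a linear change of coordinates (Section IV). The isotropic limits at $q=0,1$ are known [2, 3, 7]. We include a short proof for all $q$ to show that (12) is sharp.

For $A=\mu\mathbb I$ with $\mu\le1$, the lower bounds read

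$$\frac1N\ln\mathcal M(1)\ge\frac{\mu^2-1}2-\ln\mu,\qquad \frac1N\ln\mathcal M(0)\ge-\frac32+2\mu-\frac{\mu^2}2-\ln\mu .$$

The right sides are the formulas of [2] and [3]. They hold here for every $N$, with no error term and without isotropy.

**Corollary 1.** *Let $V$ be a centred stationary Gaussian field on $\mathbb R^N$ with $C^3$ paths and non-degenerate $\nabla V(0)$. Let $n_{\min}$ and $n_{\rm tot}$ be the mean numbers of its minima and stationary points per unit volume. Then*

$$0.279^N<\Big(\frac{\pi}{2e^3}\Big)^{N/2}\le\frac{n_{\min}}{n_{\rm tot}}\le\Big(\frac e{2\pi}\Big)^{N/2}<0.658^N. \tag{13}$$

Theorem 2 also applies to the elastic manifold. Let $\Delta$ be the Laplacian of a finite periodic lattice $\Omega$, let $\mathbf u(x)\in\mathbb R^n$, and consider

$$\tfrac12\sum_{x,y}(\mu-\Delta)_{xy}\,\mathbf u(x)\cdot\mathbf u(y)+\sum_xV_x(\mathbf u(x)).$$

Here the $V_x$ are independent fields on $\mathbb R^n$, each satisfying the hypotheses of Theorem 2. Their sum satisfies the same hypotheses with $N=n|\Omega|$.

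**Corollary 2.** *For every $n\ge1$, $\mu>0$ and $q\ge0$, this model has $\mathcal M(q)\ge\exp[n|\Omega|\,\Sigma(q;\sigma_{\mu-\Delta})]$.*

At $q=0,1$ the rate is the $n\to\infty$ complexity of [6, 7], which is positive below the Larkin mass. It is thus a lower bound for any number of components. As a check, the formal massless continuum limit of (10) for a line at $q=1$ is $\sup_y(\sqrt{y/2}-y^2/2)=3/8$ per Larkin length. The numerical value for $n=1$ in [18] is $0.46$.

## III. THE LOWER BOUNDS

### A. Reduction to matrices

Formula (4) holds for every stationary field with $C^2$ paths. Let $n(\mathbf f)$ be the sum of $q^{\rm ind}$ over the non-degenerate solutions of $A\mathbf x+\nabla V(\mathbf x)=\mathbf f$. By stationarity its law does not depend on $\mathbf f$. For a probability density $\psi$, the area formula gives

$$\int\psi(\mathbf f)\,n(\mathbf f)\,d\mathbf f=\int\psi\big(A\mathbf x+\nabla V(\mathbf x)\big)\,\Phi\big(A+\nabla^2V(\mathbf x)\big)\,d\mathbf x .$$

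Take expectations, move the derivatives of $V$ to the origin by stationarity, and integrate over $\mathbf x$. This yields (4). Sard's theorem and the same invariance exclude degenerate solutions almost surely.

If $V$ is Gaussian with spectral measure $\varrho$, the covariance tensor of $W$ is $\int\mathbf k^{\otimes4}\varrho(d\mathbf k)$. This is a non-negative multiple of a point in the convex hull of the compact set $\{\mathbf k^{\otimes4}:|\mathbf k|=1\}$. By Carathéodory's theorem it is a finite sum $\sum_a\mathbf k_a^{\otimes4}$. In both theorems we may therefore take

$$W=KTK^T,\qquad\langle W^2\rangle=\sum_a|\mathbf k_a|^2\,\mathbf k_a\mathbf k_a^T .$$

### B. Replacing one wave at a time

Let $q>0$. In polar coordinates, the Hessian of $re^{-\lambda\theta}$ has eigenvalues $0$ and $(1+\lambda^2)e^{-\lambda\theta}/r$. This function is therefore convex on every convex subset of $\mathbb C\setminus\{0\}$, for any continuous branch of $\theta$.

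In particular, $\phi$ is convex on $\overline{\mathbb H}$. It is also Lipschitz, and lies between $\min(1,q)|z|$ and $\max(1,q)|z|$. From $\phi=\exp\operatorname{Re}(\zeta\ln z)$ and $\zeta\omega=i|\zeta|$ one finds, on $\mathbb H$,

$$\partial_\omega\phi=\beta\phi,\qquad\partial_x^2\phi=\beta^2\phi,\qquad\beta(z)=|\zeta|\frac{\operatorname{Im}z}{|z|^2}>0. \tag{14}$$

Here $x=\operatorname{Re}z$, and $\partial_\omega$ is the derivative in the direction $\omega$.

A complex symmetric matrix $X$ with $\operatorname{Im}X\ge0$ has its eigenvalues $x_j$ in $\overline{\mathbb H}$. We extend $\Phi$ continuously to such matrices by $\Phi(X)=\prod_j\phi(x_j)$.

**Lemma 1.** *Let $U$ and $U'$ be diagonal matrices, each with independent integrable entries in $\overline{\mathbb H}$. Suppose that $\langle\phi(U_a+z)\rangle\ge c_a\langle\phi(U'_a+z)\rangle$ for all $z\in\mathbb H$, where $0\le c_a\le1$. Then, for real $K$ and $\operatorname{Im}X\ge0$,*

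$$\langle\Phi(X+KUK^T)\rangle\ge\Big(\prod_ac_a\Big)\langle\Phi(X+KU'K^T)\rangle .$$

*Proof.* Let $\operatorname{Im}Y>0$ and let $\mathbf k\ne0$ be real. With $\mathbf v=Y^{-1}\mathbf k$ we have $\operatorname{Im}(\mathbf k^TY^{-1}\mathbf k)=-\mathbf v^*(\operatorname{Im}Y)\mathbf v<0$. Hence $z=1/(\mathbf k^TY^{-1}\mathbf k)$ lies in $\mathbb H$, and

$$\det(Y+u\mathbf k\mathbf k^T)=\det Y\cdot\frac{u+z}{z}.$$

For $u\in\overline{\mathbb H}$, both $\operatorname{Tr}\ln(Y+u\mathbf k\mathbf k^T)-\operatorname{Tr}\ln Y$ and $\ln(u+z)-\ln z$ are continuous logarithms of $(u+z)/z$. Both vanish at $u=0$, so they agree. Therefore

$$\Phi(Y+u\mathbf k\mathbf k^T)=\frac{\Phi(Y)}{\phi(z)}\,\phi(u+z). \tag{15}$$

Suppose first that $\operatorname{Im}X>0$. Take $U$ and $U'$ independent, and replace $U_a$ by $U_a'$ for $a=1,\dots,M$ in turn. Conditionally on the other variables, (15) shows that step $a$ costs at most the factor $c_a$. This is also true if $\mathbf k_a=0$.

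For $\operatorname{Im}X\ge0$, apply the result to $X+i\delta\mathbb I$ and let $\delta\to0$. Dominated convergence applies because the determinant is affine in each diagonal entry. ∎

Letting $z\to i\infty$ in (6) gives $c(w)\le1$. Lemma 1 with $U=T$ and $U'=w\mathbb I$ now gives

$$\langle\Phi(\mu\mathbb I+W)\rangle\ge c(w)^M\prod_j\phi(\mu+ws_j).$$

This is the lower bound in (8) for $q>0$. The case $q=0$ follows by continuity of $\mathcal M_K$.

### C. A bound independent of the number of waves

**Lemma 2.** *For $y\ge0$, $c(y\omega)\ge e^{-y^2/2}$.*

*Proof.* Fix $z\in\mathbb H$ and put $v(\tau)=\langle\phi(z+\sqrt\tau\,t+(1-\tau)y\omega)\rangle$ for $0\le\tau\le1$. Gaussian integration by parts and (14) give

$$v'(\tau)=\big\langle(\tfrac12\beta^2-y\beta)\,\phi\big\rangle\ge-\tfrac12y^2\,v(\tau).$$

Hence $v(1)\ge e^{-y^2/2}v(0)$. ∎

Assume $\langle W^2\rangle=\mathbb I$, and use Lemma 1 with $U'_a=y|\mathbf k_a|^2\omega$. Then $KU'K^T=y\omega\mathbb I$ and $\sum_a|\mathbf k_a|^4=N$. For every real symmetric $A$ with eigenvalues $s_j$ we obtain

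$$\langle\Phi(A+W)\rangle\ge e^{-Ny^2/2}\prod_j\phi(s_j+y\omega). \tag{16}$$

This is the lower bound in (12) for $q>0$. As $\lambda\to\infty$, the integrand of (10) converges locally uniformly to that of (11), which gives the case $q=0$.

## IV. THE UPPER BOUNDS

**Proposition 1.** *Let $W=KTK^T$ satisfy $\langle W^2\rangle\le\mathbb I$. For every real symmetric $A$ with eigenvalues $s_j$, and every $q\ge0$,*

$$\langle\Phi(A+W)\rangle\le\prod_j\langle\phi(s_j+t)\rangle. \tag{17}$$

*Proof.* By continuity we may assume $q>0$. For real $x$ and real symmetric $X$ with eigenvalues $x_j$, put

$$f(x,\tau)=\langle\phi(x+\sqrt\tau\,t)\rangle,\qquad F(X,\tau)=\prod_jf(x_j,\tau).$$

We show that $F$ is a supersolution of the heat equation generated by the waves.

Fix $\tau>0$, let $\ell=\ln f$, and let primes denote $x$-derivatives. Let $\kappa_i$ be the components of $\mathbf k$ in an orthonormal eigenbasis of $X$. The second-derivative formula for $\operatorname{Tr}\ell(X)$ gives

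$$\frac1F\,\frac{d^2}{du^2}F(X+u\mathbf k\mathbf k^T,\tau)\Big|_{u=0}=\sum_{i,j}\kappa_i^2\kappa_j^2\,D(x_i,x_j), \tag{18}$$

where

$$D(x,y)=\ell'(x)\ell'(y)+\frac{\ell'(x)-\ell'(y)}{x-y}.$$

At $x=y$, difference quotients are read as derivatives. We claim that

$$D(x,y)\le\frac12\Big[\frac{f''(x)}{f(x)}+\frac{f''(y)}{f(y)}\Big]. \tag{19}$$

Since $\phi$ is homogeneous of degree one, $f=xf'+\tau f''$. Also $f''=(1+q)(2\pi\tau)^{-1/2}e^{-x^2/2\tau}$. With $Q=f'/f''$, these two identities give

$$f(x)f(y)D(x,y)=\tau f''(x)f''(y)\,\frac{Q(x)-Q(y)}{x-y},\qquad Q'=\frac f{\tau f''}.$$

Now $Q'(x)$ is a positive multiple of $\int\phi(s)\,e^{(sx-s^2/2)/\tau}ds$, so it is convex. The mean of a convex function over an interval is at most the mean of its endpoint values. Hence the difference quotient of $Q$ is at most $[Q'(x)+Q'(y)]/2$, which proves (19).

Write $\partial_a$ for the derivative along $\mathbf k_a\mathbf k_a^T$. Sum (18) over $a$, and use (19) and $f''>0$:

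$$\frac1F\sum_a\partial_a^2F\le\operatorname{Tr}\Big[\langle W^2\rangle\,\frac{f''}f(X)\Big]\le\operatorname{Tr}\frac{f''}f(X)=\frac{2\,\partial_\tau F}F .$$

The function $f$ is bounded away from zero and has bounded $x$-derivatives, locally uniformly in $\tau>0$. Gaussian integration by parts is therefore justified, and

$$\frac d{d\tau}\big\langle F(A+\sqrt{1-\tau}\,W,\tau)\big\rangle=\Big\langle\partial_\tau F-\frac12\sum_a\partial_a^2F\Big\rangle\ge0 .$$

The limits at $\tau=0$ and $\tau=1$ are the two sides of (17). ∎

This proves the upper bound in (12). For (8), note that $\Phi(BXB^T)=(\det B)^2\Phi(X)$ for real symmetric $X$ and real invertible $B$. The vectors $\mathbf k'_a=C^{-1/2}\mathbf k_a$ satisfy $\sum_a\mathbf k'_a\mathbf k_a'^T=\mathbb I$. Hence $|\mathbf k_a'|\le1$, and they meet the hypothesis of Proposition 1. Applying it with $A=\mu C^{-1}$ gives the upper bound in (8).

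In both stated cases of equality, $A+W$ is diagonal in a fixed basis and has independent entries, so the average factorises.

*Proof of Corollary 1.* The gradient and the Hessian at a point are independent. The Kac–Rice formula [19] therefore gives

$$n_{\min}/n_{\rm tot}=\langle\det W\,\mathbf 1_{W>0}\rangle\big/\langle|\det W|\rangle .$$

This ratio is unchanged by $W\to BWB^T$.

We normalise $W$ by Lewis's argument [20]. The $\mathbf k_a$ span $\mathbb R^N$, since otherwise $\varrho$ would be carried by a hyperplane and $\nabla V$ would be degenerate. Maximise $\det(KvK^T)$ over diagonal $v\ge0$ with $\sum_av_a^2\le N$. At a maximiser put $B=KvK^T>0$ and $\mathbf k'_a=B^{-1/2}\mathbf k_a$.

The gradient of $\ln\det(KvK^T)$ has components $|\mathbf k'_a|^2$, so $v_a$ is proportional to $|\mathbf k_a'|^2$. Since $\sum_av_a|\mathbf k_a'|^2=N=\sum_av_a^2$, in fact $v_a=|\mathbf k'_a|^2$. Thus $W'=B^{-1/2}WB^{-1/2}$ has $\langle W'^2\rangle=\mathbb I$.

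Apply (16) and (17) to $W'$ with $A=0$ and $y=1$. We have $\phi(\omega)=1$ at $q=1$, and $\phi(\omega)\to e^{-1}$ as $q\to0$. Hence

$$e^{-N/2}\le\langle|\det W'|\rangle\le(2/\pi)^{N/2},\qquad e^{-3N/2}\le\langle\det W'\,\mathbf 1_{W'>0}\rangle\le(2\pi)^{-N/2}.$$

Dividing gives (13). ∎

## V. RANDOM WAVEVECTORS

We now prove Theorem 1(b) and (c). Choose $0<r\le R$ with $\operatorname{supp}\sigma\subset[r,R]$ and $\|C_N\|\le R$. Until the end of subsection B, let $q>0$.

### A. Preliminaries

Jensen's inequality gives $c(0)=1$. Since $\phi$ is Lipschitz and $\inf_z\langle\phi(t+z)\rangle>0$, the function $1/c\ge1$ is Lipschitz. Together with (14), this gives a constant $\gamma$ such that

$$c(w)\le(1+\gamma\delta)\,c(w+\delta\omega),\qquad\phi(z)\le\phi(z+\delta\omega),\qquad\delta\ge0. \tag{20}$$

So the supremum in (7) may be restricted to $w\in\mathbb H$. For such $w$ the integrand is continuous on $[0,R]$, and (8) yields

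$$\liminf_{N\to\infty}N^{-1}\ln\min_K\mathcal M_K(q)\ge\Xi(q;\alpha,\sigma).$$

It remains to bound the Haar average from above. The key point is that the following stationarity condition identifies a global minimum in (6).

**Lemma 3.** *Let $t$ be any integrable real variable, with $c$ defined by (6). If $z\in\mathbb H$ and $w\in\overline{\mathbb H}$ satisfy*

$$\frac1{w+z}=\frac1{\langle\phi(t+z)\rangle}\Big\langle\frac{\phi(t+z)}{t+z}\Big\rangle, \tag{21}$$

*then $c(w)=\langle\phi(t+z)\rangle/\phi(w+z)$.*

*Proof.* As $u$ ranges over $\overline{\mathbb H}$, the point $1/(u+z)$ fills a closed disc with one boundary point removed. This set is convex. For $z'\in\mathbb H$, the ratio

$$\frac{u+z'}{u+z}=1+\frac{z'-z}{u+z}$$

is an affine function of $1/(u+z)$. It does not vanish, and $\arg(u+z')-\arg(u+z)$ is a continuous branch of its argument. By Section III B, $\phi(u+z')/\phi(u+z)$ is thus a convex function of $1/(u+z)$.

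Apply Jensen's inequality to the law of $t$ reweighted by $\phi(t+z)$. By (21),

$$\frac{\langle\phi(t+z')\rangle}{\langle\phi(t+z)\rangle}\ge\frac{\phi(w+z')}{\phi(w+z)}.$$

Since $z'$ is arbitrary, the lemma follows. ∎

The next lemma is a form of subordination for free multiplicative convolution. It is proved in Appendix A.

**Lemma 4.** *Let $t_1,\dots,t_d$ be distinct reals, $d\ge2$. Let $T$ be deterministic and diagonal, taking these values with frequencies tending to $\nu=(\nu_i)$. Then the mean spectral measure of $K_0OTO^TK_0^T$ has a limit $\rho_\nu$. For $b\in\mathbb H$, the equations*

$$\frac1{w+z}=\sum_i\frac{\nu_i}{t_i+z}=\frac1\alpha\int\frac{s\,\sigma(ds)}{b+ws} \tag{22}$$

*have a unique solution $(w,z)\in\overline{\mathbb H}\times\mathbb H$, which is smooth in $\nu$ on the closed simplex. Moreover,*

$$L(b,\nu):=\int\ln(b+x)\,\rho_\nu(dx)=\int\ln(b+ws)\,\sigma(ds)+\alpha\sum_i\nu_i\ln(t_i+z)-\alpha\ln(w+z), \tag{23}$$

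*and the right side is stationary in $w$ and $z$.*

### B. The Haar average

As in [1], we optimise over the empirical law of $T$. Fix $\eta,\varepsilon>0$ and put $b=\mu+\eta\omega$. By (20), $\Phi(\mu\mathbb I+W)\le\Phi(b\mathbb I+W)$.

Approximate $t$ in $L^1$ by a variable $t'$ taking values $t_1,\dots,t_d$ with probabilities $p_i>0$. If the approximation is close enough, then

$$e^{-\varepsilon}\le\frac{\langle\phi(t'+z)\rangle}{\langle\phi(t+z)\rangle}\le e^{\varepsilon}\qquad\text{for all }z\in\mathbb H.$$

By Lemma 1, we may replace the $T_a$ by copies of $t'$ at the cost of a factor $e^{M\varepsilon}$. The function $c'$ associated with $t'$ by (6) satisfies $c'\le e^\varepsilon c$.

For fixed $T$, the function $G(O)=\ln\Phi(b\mathbb I+K_0OTO^TK_0^T)$ is the trace of a Lipschitz function of $K_0OTO^TK_0^T$. Its Lipschitz constant in the Hilbert–Schmidt norm is therefore $O(\sqrt N)$, uniformly in $T$. Since $M>N$, we may take $O$ Haar distributed on $SO(M)$. Concentration on this group [21] gives

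$$\ln\langle e^G\rangle_O\le\langle G\rangle_O+\text{const}\cdot\|G\|_{\rm Lip}^2/M=\langle G\rangle_O+O(1).$$

There are at most $(M+1)^d$ possible frequency vectors $\nu$. Each has probability at most $e^{-MH(\nu)}$, where $H(\nu)=\sum_i\nu_i\ln(\nu_i/p_i)$. Apply Lemma 4 along convergent subsequences of the dominant vectors. This gives

$$\limsup_{N\to\infty}\frac1N\ln\langle\Phi(\mu\mathbb I+W)\rangle_{O,T}\le\alpha\varepsilon+\max_\nu\big\{\operatorname{Re}[\zeta L(b,\nu)]-\alpha H(\nu)\big\}. \tag{24}$$

The maximum is attained in the interior of the simplex, because $L$ is smooth while $-H$ has infinite inward slope at the boundary. By the stationarity in Lemma 4, the Lagrange condition is

$$\nu_i=\frac{p_i\,\phi(t_i+z)}{\langle\phi(t'+z)\rangle}.$$

The first equation of (22) is then exactly (21) for $t'$. By (23) and Lemma 3, the maximum equals

$$\int\ln\phi(b+ws)\,\sigma(ds)+\alpha\ln\frac{\langle\phi(t'+z)\rangle}{\phi(w+z)}=\int\ln\phi(b+ws)\,\sigma(ds)+\alpha\ln c'(w).$$

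Put $\tilde w=w+\eta\omega/r$. By (20), $\phi(b+ws)\le\phi(\mu+\tilde ws)$ for $s\ge r$, and $c(w)\le(1+\gamma\eta/r)\,c(\tilde w)$. The right side of (24) is thus at most

$$\ln\mu+\Xi(q;\alpha,\sigma)+2\alpha\varepsilon+\alpha\gamma\eta/r.$$

Letting $\varepsilon,\eta\to0$ proves (9) for $q>0$.

For $q=0$, the upper bound follows from $\mathcal M(0)\le\mathcal M(q)$. The lower bound needs uniformity as $q\to0$, which is established in Appendix B.

### C. Gaussian wavevectors

Given $KK^T=C$, a Gaussian matrix $K$ is distributed as $K_0O$. We use two standard consequences of Gaussian concentration [21]. First,

$$\mathbb P\big(\|K\|>1+\sqrt{M/N}+u\big)\le e^{-Nu^2/2}.$$

Second, $\sigma_C$ leaves a fixed neighbourhood of $\sigma_{\rm MP}$ with superexponentially small probability.

Let $\mathcal G_N$ be the event that $\|C\|\le R$ and that $\sigma_C$ lies in a neighbourhood of $\sigma_{\rm MP}$ that shrinks sufficiently slowly. Part (b) holds along every sequence of such $C$, and hence uniformly on $\mathcal G_N$.

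To control the complement, expand over sets $S$ of columns:

$$\det(\mathbb I+W/\mu)=\sum_S\mu^{-|S|}\det(K_S^TK_S)\prod_{a\in S}T_a .$$

The monomials in $T$ are orthonormal. Hadamard's inequality and $\langle|\mathbf k_a|^4\rangle_K\le3$ give

$$\langle\mathcal M_K(q)^2\rangle_K\le\max(1,q)^{2N}(1+3/\mu^2)^M.$$

For large $R$, the Cauchy–Schwarz inequality shows that the complement of $\mathcal G_N$ contributes $o(1)$. Since $\Xi\ge0$, this proves (c).

## VI. CONCLUSION

The annealed complexity of the GMPE landscape is the smallest possible among bounded wavevector matrices with the same $\alpha>1$ and the same limiting force spectrum. The isotropic model plays the same role among stationary Gaussian fields with $\langle W^2\rangle=\mathbb I$. Orthogonal waves give the opposite extreme in both problems.

The lower bound in Theorem 1(a), and all of Theorem 1(b), use only that the $T_a$ are independent copies of a centred, integrable, non-constant variable $t$. They therefore extend to the non-Gaussian stationary wave profiles of [8].

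Our results concern mean numbers. We do not know whether typical numbers obey the same ordering, or whether it holds for each intermediate index separately. The constants in (13) are also not claimed to be optimal. The isotropic proportion of minima is $e^{-N+o(N)}$ [4], and it would be interesting to know whether $e^{-N}$ is a universal lower bound.

## Appendix A: Proof of Lemma 4

Equations (22) read $w=h(z)$ and $z=g(w)$, where

$$h(z)=\Big(\sum_i\frac{\nu_i}{t_i+z}\Big)^{-1}-z,\qquad g(w)=\alpha\Big(\int\frac{\sigma(ds)}{w+b/s}\Big)^{-1}-w .$$

For $\delta>0$ the set $\{1/u:\operatorname{Im}u\ge\delta\}$ is convex. Hence $\operatorname{Im}h\ge0$ on $\mathbb H$, and $\operatorname{Im}g\ge\operatorname{Im}b/R$ on $\overline{\mathbb H}$.

At infinity $h$ tends to the mean of $\nu$, so it is bounded on $\mathcal D=\{\operatorname{Im}z>\operatorname{Im}b/(2R)\}$. Thus $g\circ h$ maps $\mathcal D$ into a compact subset of $\mathcal D$. By the Schwarz–Pick lemma it has a unique fixed point, where its derivative has modulus less than one. By the implicit function theorem, $(w,z)$ is holomorphic in $b$ and smooth in $\nu$.

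The matrix $K_0^TK_0$ has limiting spectral law $\tilde\sigma=(1-1/\alpha)\delta_0+\sigma/\alpha$, and it is asymptotically free from $OTO^T$ [22]. So $\rho_\nu$ exists, and its moments of positive order are $\alpha$ times those of $\nu\boxtimes\tilde\sigma$.

For a law $\kappa$ with non-zero mean, let $\psi_\kappa(u)=\int\frac{ux}{1-ux}\,\kappa(dx)$, and let $\chi_\kappa$ be its inverse near zero. Voiculescu's product rule [22] states that

$$\chi_{\nu\boxtimes\tilde\sigma}(v)=\chi_\nu(v)\,\chi_{\tilde\sigma}(v)\,\frac{1+v}v .$$

Suppose that $\nu$ has non-zero mean and that $\operatorname{Im}b$ is large. Then $z$ is large and $w$ is close to that mean. With $v=-w/(w+z)$, equations (22) say that $\psi_\nu(-1/z)=\psi_{\tilde\sigma}(-w/b)=v$. The product rule gives $\psi_{\nu\boxtimes\tilde\sigma}(-1/b)=v$, which is equivalent to

$$\int\frac{\rho_\nu(dx)}{b+x}=\int\frac{\sigma(ds)}{b+ws}.$$

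This identity extends to all $b\in\mathbb H$ by analyticity, and to all $\nu$ by continuity.

Equations (22) are precisely the stationarity conditions for the right side of (23). The two sides of (23) therefore have the same derivative in $b$. Both equal $\ln b+o(1)$ as $b\to i\infty$, so they agree. ∎

## Appendix B: The lower bound in (9) for minima

Write $\Xi_0=\Xi(0;\alpha,\sigma)$. Taking $w=0$ shows that $\mathcal M_K(0)\ge1$, so we may assume $\Xi_0>0$. Let $\lambda_n\to\infty$, with corresponding $q_n$, $\phi_n$ and $c_n$. For large $n$ choose $w_n$ such that

$$\alpha\ln c_n(w_n)+\int h_n\,d\sigma\ge\Xi_0-\frac1n>0,\qquad h_n(s)=\ln\phi_n\Big(1+\frac{w_ns}\mu\Big). \tag{B1}$$

It suffices to show that $\ln c_n(w_n)$ is bounded and that the $h_n$ are eventually uniformly Lipschitz on $[0,R]$. Indeed, (8) then gives

$$N^{-1}\ln\mathcal M_K(q_n)\ge\Xi_0-1/n-\varepsilon_N,$$

where $\varepsilon_N\to0$ does not depend on $n$ or $K$. One then lets $n\to\infty$ at fixed $N$.

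*The constants $c_n(w_n)$.* By continuity, $c_n(w)\,\phi_n(w+x)\le\langle\phi_n(t+x)\rangle$ for real $x$. Taking $x=\mu/s$ gives

$$\ln c_n(w_n)+h_n(s)\le\ln(1+R\langle|t|\rangle/\mu).$$

Integrate against $\sigma$ and compare with (B1). Since $\alpha>1$, we get $c_n(w_n)\ge c_0$ for some $c_0>0$.

*The points $w_n$.* Since $c_n\le1$, (B1) forces $h_n>0$ somewhere in $[r,R]$. So there are $x_n\in[\mu/R,\mu/r]$ with

$$\phi_n(w_n+x_n)=|w_n+x_n|\,e^{-\lambda_n\theta_n}>x_n,\qquad\theta_n=\arg(w_n+x_n). \tag{B2}$$

Suppose that $|w_n|\to\infty$ along a subsequence, and fix $D>0$. The function $\theta(x)=\arg(w_n+x)$ satisfies $|\theta'|\le\theta/|w_n+x|$. Hence $\arg(w_n-D)\le\theta_n(1+O(1/|w_n|))$.

By (B2), $\lambda_n\theta_n=O(\ln|w_n|)$, and so $\phi_n(w_n-D)\ge(1-o(1))\,\mu/R$. It follows that

$$c_0\,\mu/R\le\lim_n\langle\phi_n(t-D)\rangle=\langle(t-D)_+\rangle,$$

which is false for large $D$. Thus $(w_n)$ is bounded.

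*The functions $h_n$.* Now (B2) gives $\theta_n=O(1/\lambda_n)$, so $\lambda_n\operatorname{Im}w_n$ is bounded. For large $n$ it also gives

$$\operatorname{Re}w_n\ge x_n\big(e^{\lambda_n\theta_n}\cos\theta_n-1\big)\ge0.$$

Therefore $|\mu+w_ns|\ge\mu$ for $s\ge0$, and

$$h_n'(s)=\operatorname{Re}\frac{w_n}{\mu+w_ns}-\frac{\mu\,\lambda_n\operatorname{Im}w_n}{|\mu+w_ns|^2}$$

is uniformly bounded. ∎

## Appendix C: The isotropic limit in Theorem 2

Isotropy and $\langle W^2\rangle=\mathbb I$ give $W=G+\xi\mathbb I$ in law. Here $G$ is a GOE matrix with off-diagonal variance $1/(N+2)$, and $\xi$ is an independent centred normal variable of the same variance.

Let $q>0$, and replace $A$ by $A+\eta\omega\mathbb I$, which can only increase $\Phi$. Gaussian concentration in $G$, used as in Section V B, and Laplace's method in $\xi$ give

$$\limsup_{N\to\infty}\frac1N\ln\langle\Phi(A+W)\rangle\le\max_{\xi\in\mathbb R}\Big\{\operatorname{Re}[\zeta\Lambda(\xi+\eta\omega)]-\frac{\xi^2}2\Big\}.$$

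Here $\Lambda(b)=\int\ln(b+x)\,\rho(dx)$, and $\rho$ is the limiting spectral law of $A+G$. Laplace's method applies because $N^{-1}\ln\Phi$ is uniformly Lipschitz in $\xi$.

Pastur's equation [23] for $g=\Lambda'(b)$, and its integrated form, read

$$g=\int\frac{\sigma(ds)}{s+b-g},\qquad\Lambda(b)=\int\ln(s+b-g)\,\sigma(ds)+\frac{g^2}2 .$$

At the maximum, $\xi=\operatorname{Re}(\zeta g)$. With $y=-|\zeta|\operatorname{Im}g\ge0$, this implies

$$\xi-g=y\omega,\qquad\operatorname{Re}(\zeta g^2)-\xi^2=-y^2.$$

The maximum therefore equals $\int\ln\phi(s+(y+\eta)\omega)\,\sigma(ds)-y^2/2$. These rays stay away from zero, so by (14) this is at most $\int\ln s\,\sigma(ds)+\Sigma(q;\sigma)+O(\eta)$. Letting $\eta\to0$ matches the lower bound in (12).

For $q=0$, use $\mathcal M(0)\le\mathcal M(q)$ and $\Sigma(q;\sigma)\to\Sigma(0;\sigma)$. This convergence holds because the integrands in (10) converge locally uniformly and, for $q\le1$, are at most $\ln(1+y/s)$. ∎

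## References

1. B. Lacroix-A-Chez-Toine, S. Belga Fedeli and Y. V. Fyodorov, *Superposition of random plane waves in high spatial dimensions: random matrix approach to landscape complexity*, arXiv:2202.03815.
2. Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004).
3. Y. V. Fyodorov and I. Williams, J. Stat. Phys. **129**, 1081 (2007).
4. A. J. Bray and D. S. Dean, Phys. Rev. Lett. **98**, 150201 (2007).
5. J. Grela and B. A. Khoruzhenko, arXiv:2106.01245.
6. Y. V. Fyodorov and P. Le Doussal, arXiv:1908.09217.
7. G. Ben Arous, P. Bourgade and B. McKenna, arXiv:2105.05051.
8. B. Lacroix-A-Chez-Toine and Y. V. Fyodorov, arXiv:2411.09687.
9. A. Maillard, G. Ben Arous and G. Biroli, Proc. Mach. Learn. Res. **107**, 287 (2020).
10. A. Maillard, T. Bonnaire and G. Biroli, arXiv:2602.17779.
11. A. Montanari and B. Saeed, arXiv:2602.14969.
12. L. M. Bregman, Soviet Math. Dokl. **14**, 945 (1973).
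13. A. Schrijver, J. Combin. Theory Ser. B **72**, 122 (1998).
14. L. Gurvits, Electron. J. Combin. **15**, R66 (2008).
15. N. Anari and S. Oveis Gharan, *A generalization of permanent inequalities and applications in counting and optimization*, Proc. STOC (2017).
16. V. Šverák, Arch. Rational Mech. Anal. **119**, 293 (1992).
17. P. Soven, Phys. Rev. **156**, 809 (1967); for the link with freeness, P. Neu and R. Speicher, arXiv:cond-mat/9410064.
18. Y. V. Fyodorov, P. Le Doussal, A. Rosso and C. Texier, Ann. Phys. **397**, 1 (2018).
19. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chapter 6.
20. D. R. Lewis, Studia Math. **63**, 207 (1978).
21. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010), Sections 2.3 and 4.4; K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (2001).
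22. D. Voiculescu, J. Operator Theory **18**, 223 (1987); B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).
23. L. A. Pastur, Theor. Math. Phys. **10**, 67 (1972).
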